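# Global Optimization of Passive Feedback under LQR Performance for Well-Conditioned Systems with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the LQR cost over all static state-feedback gains that make a continuous-time LTI system passive at an external port. We assume that the cost is detectable, that a strictly passivating gain is given, and that either $D+D^\top\succ0$, or $D=0$ and the outputs are independent. If the number of control inputs, the port dimension, and a condition number are bounded, we compute a strictly passivating gain within $\varepsilon$ of the global optimum in time polynomial in the size of the data and in $\log(1/\varepsilon)$. The state dimension is unrestricted. Multiports with $D=0$ require an additional regularity condition. Without it, a number of gradient flows polynomial in $1/\varepsilon$ suffices, provided that some optimal gain has a storage matrix of bounded norm. Examples show that a single descent flow can miss the optimum, even on a convex polytope of passivating gains.

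**Keywords:** Linear quadratic regulator, passivity, global optimization, computational complexity

## 1. Introduction

A passive system can be connected to other passive systems without a new stability analysis. This property says little about the quality of its transients. It is therefore natural to ask for the passivating state feedback with the least LQR cost. Each of the two requirements has a convex description, but the descriptions use different variables, and the joint problem is nonconvex. In this paper, we identify conditions under which the nonconvexity is confined to a number of parameters that does not grow with the state dimension. We then solve the problem globally, to any prescribed accuracy.

### 1.1 Literature Review

The problem was posed by Gießler, Jané-Soneira, and Hohmann (2026). They certify cubes of gains, inscribe a convex polytope in their union, and run a projected gradient flow on it. Their Theorem 14 states that this flow converges to the best gain in the polytope. The number of cubes is exponential in the number of gain entries, and the loss caused by the polytope is not bounded. Gießler and Hohmann (2026) remove the polytope by a flow in lifted variables. They prove feasibility and monotone descent, and they observe convergence to local minimizers numerically.

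Unconstrained LQR is solved globally by gradient flows (Bu et al., 2020), whereas constraints can create many local minima (Ding et al., 2019). In the related mixed $H_2/H_\infty$ problem, convex synthesis (Scherer et al., 1997) and global optimality of stationary points (Pai et al., 2026) concern an upper bound on the cost. The true cost is treated locally by Apkarian et al. (2008). Scruggs (2025) gives a convex approach to a different problem, in which a dynamic controller is itself passive.

Global methods for bilinear matrix inequalities branch on complicating variables (Beran et al., 1997; Tuan and Apkarian, 2000), in the spirit of indefinite quadratic programming with few concave directions (Vavasis, 1992). We borrow this idea. In the bilinear formulation of the present problem, however, the number of such variables grows with the state dimension $n$, even for one input. To our knowledge, no earlier method has a global guarantee with a running time polynomial in $n$.

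### 1.2 Contributions

Let $m$ be the number of control inputs, $p$ the port dimension, and $\kappa$ the condition number defined in Section 3. Under Assumption 1, we obtain three results.

1. For fixed $(m,p,\kappa)$, a strictly passivating gain within $\varepsilon$ of the optimum over the entire passivity region is computable in time polynomial in the size of the data and in $\log(1/\varepsilon)$ (Theorem 10). The number of gradient flows is independent of $n$. This covers $D+D^\top\succ0$ and $p=1$, and it covers $D=0$ with $p\ge2$ under Assumption 2.
2. If some optimal gain has a storage matrix of norm at most $\beta$, then Assumption 2 can be dropped. For fixed $(m,\kappa,\beta)$, the number of flows is then polynomial in $1/\varepsilon$ and independent of both $n$ and $p$ (Theorem 11).
3. A single descent flow does not suffice, and Theorem 14 of Gießler et al. (2026) fails as stated (Propositions 12 and 13). Unless P = NP, the guarantee of Theorem 10 is impossible over general polytopes of passivating gains, even for $(m,p,\kappa)=(2,1,2)$ (Proposition 14).

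### 1.3 Notation

The Euclidean, spectral, Frobenius, and $L_2(0,\infty)$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_2$. The supremum of the spectral norm on the imaginary axis is $\|\cdot\|_\infty$. A tilde denotes the Laplace transform. For a symmetric block matrix $M$, we write $M[x,v]$ for its Hermitian form at the stacked vector $(x,v)$.

The symbol $c$ denotes a number $(m\kappa)^{O(1)}$ with an absolute exponent. The symbol $\gamma$ denotes a computable number depending only on $(m,p,\kappa)$. Both may change between occurrences, and neither depends on $n$ or $\varepsilon$. When one of them defines a parameter, it is chosen large enough for the estimates that follow.

## 2. Preliminaries

### 2.1 Passivity

Consider
$$\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd,\qquad u=-Kx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d,y\in\mathbb R^p$. Put
$$A_K=A-B_uK,\qquad \Phi_K(s)=(sI-A_K)^{-1},\qquad G_K=C\Phi_KB_d+D,$$
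$$M_K(P)=\begin{bmatrix}A_K^\top P+PA_K&PB_d-C^\top\\ B_d^\top P-C&-D-D^\top\end{bmatrix}.$$
We treat two cases together.

- If $D+D^\top\succ0$, let $E=I_{n+p}$, $\varpi(s)=1$, and $w=d$.
- If $D=0$, let $E=\operatorname{diag}(I_n,0)$, $\varpi(s)=1-s^2$, and $\tilde w=\tilde d/(1+s)$. Here we take $CB_d$ to be symmetric, which passivity requires.

The stability region $\mathcal K$ consists of the gains for which $A_K$ is Hurwitz. The passivity region and the strict passivity region are
$$\mathcal P=\{K\mid \exists P\succ0:\ M_K(P)\preceq0\},$$
$$\mathcal P^+=\{K\mid \exists P\succ0,\ \eta>0:\ M_K(P)\preceq-\eta E\}.$$
For $K\in\mathcal K$, define the Popov function
$$\Theta_K(\varphi)=\varpi(s)\bigl(G_K(s)+G_K(-s)^\top\bigr),\qquad s=j\tan(\varphi/2).$$
It is $2\pi$-periodic and Hermitian for real $\varphi$. It is also analytic at $\varphi=\pi$, since for $D=0$
$$G_K(s)+G_K(-s)^\top=s^{-1}\bigl(CA_K\Phi_K(s)B_d-(CA_K\Phi_K(-s)B_d)^\top\bigr). \tag{2}$$
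The *margin* of $K$ is $\sigma(K)=\min_{\varphi\in\mathbb R}\lambda_{\min}(\Theta_K(\varphi))$.

For $d\in L_2$ and $x(0)=x_0$, Parseval's identity gives $2\int_0^\infty d^\top y\,\mathrm dt=S(d)+2x_0^\top\psi(d)$, where, with $\omega=\tan(\varphi/2)$,
$$S(d)=\frac1{2\pi}\int_{\mathbb R}\tilde w^*\Theta_K\tilde w\,\mathrm d\omega,\qquad \psi(d)=\int_0^\infty\exp(A_K^\top t)C^\top d\,\mathrm dt.$$
The next lemma is the available-storage argument of Willems (1971). We include its proof because we do not assume minimality.

**Lemma 1.** Let $K\in\mathcal K$.

(i) If $K\in\mathcal P$, then $\sigma(K)\ge0$. If $\sigma(K)>0$, then $K\in\mathcal P^+$.

(ii) If $|\psi(d)|^2\le\beta S(d)$ for all $d\in L_2$, then $M_K(P)\preceq0$ for some $0\preceq P\preceq\beta I$.

*Proof:* The first claim follows from the identity
$$M_K(P)[\Phi_K(j\omega)B_dv,\,v]=-v^*\bigl(G_K(j\omega)+G_K(j\omega)^*\bigr)v. \tag{3}$$
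For $\eta\ge0$, let $V(x_0)=\sup_d\int_0^\infty(\eta E[x,d]-2d^\top y)\,\mathrm dt$, and suppose that $V$ is finite. Subtracting $\alpha\|d\|_2^2$ makes the functional strongly concave in $d$, so its supremum is a quadratic form in $x_0$. Letting $\alpha\downarrow0$ shows that $V(x_0)=x_0^\top Px_0$. The choice $d=0$ gives $P\succeq0$, and $P\succ0$ if $\eta>0$. Moreover,
$$V(x_0)\ge\int_0^t(\eta E[x,d]-2d^\top y)\,\mathrm dt'+V(x(t)).$$
Differentiation at $t=0$ gives $M_K(P)\preceq-\eta E$.

In (ii), $\eta=0$ gives $V(x_0)\le\beta|x_0|^2$. If $\sigma(K)>0$, then $S(d)\ge\sigma(K)\|w\|_2^2$. Since $(1+s)\Phi_K$ is bounded on the imaginary axis, $|\psi(d)|=O(\|w\|_2)$ and $\|x\|_2=O(|x_0|+\|w\|_2)$. Hence $V$ is finite for small $\eta>0$. ∎

### 2.2 Linear Quadratic Regulator

Let $Q\succeq0$ and $R\succ0$. For $K\in\mathcal K$, the cost is $f_K=\operatorname{tr}X_K$, where $X_K$ and the Gramian $Y_K$ solve
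$$A_K^\top X_K+X_KA_K+Q+K^\top RK=0,\qquad A_KY_K+Y_KA_K^\top+I=0.$$
Under stabilizability and detectability, the optimal gain is $K^*=R^{-1}B_u^\top X_{K^*}$. Completion of squares gives $X_K\succeq X_{K^*}$ and
$$f_K-f_{K^*}=\operatorname{tr}\bigl((K-K^*)^\top R(K-K^*)Y_K\bigr)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}\bigl(U_K(j\omega)U_K(-j\omega)^\top\bigr)\mathrm d\omega, \tag{4}$$
where $U_K=R^{1/2}(K-K^*)\Phi_K$. We also use $Y_K\succeq I/(2\|A_K\|)$, which follows from $|\exp(A_K^\top t)v|\ge\exp(-\|A_K\|t)|v|$.

### 2.3 Projected Gradient Flow

Let $F$ be Lipschitz and $\mu$-strongly convex on a compact convex set $\mathcal C$ with indicator function $\iota_{\mathcal C}$. The inclusion
$$\dot K\in-\partial(F+\iota_{\mathcal C})(K),\qquad K(0)\in\mathcal C, \tag{5}$$
has a unique solution in $\mathcal C$ (Brézis, 1973, Ch. III). By strong monotonicity, its distance to the minimizer contracts by the factor $\exp(-\mu t)$. For smooth $F$, its velocity is the projection of $-\nabla F$ onto the tangent cone of $\mathcal C$.

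## 3. Problem Formulation

The first assumption is in force throughout.

**Assumption 1.** The pair $(A,\sqrt Q)$ is detectable and $\mathcal P^+\ne\emptyset$. Either $D+D^\top\succ0$, or $D=0$ and $C$ has full row rank.

A gain $K_0\in\mathcal P^+$ with storage matrix $Z_0^{-1}$ can be found from a linear matrix inequality (Gießler et al., 2026, Prop. 3). We regard $K_0$ as given. Put $A_0=A_{K_0}$ and
$$N_K=\operatorname{diag}(Z_0,I)\,M_K(Z_0^{-1})\operatorname{diag}(Z_0,I).$$
A *condition number* is an integer $\kappa\ge2$ with the following properties.

- (a) The spectral norms of $A,B_u,B_d,C,D,Q,R,R^{-1},K_0,Z_0,Z_0^{-1}$ are at most $\kappa$. If $D=0$, so is that of $(CC^\top)^{-1}$.
- (b) $N_{K_0}\preceq-\kappa^{-1}E$.
- (c) Every solution of $\dot x=Ax+B_uu$ satisfies $\|x\|_2^2\le\kappa\bigl(|x(0)|^2+\|Q^{1/2}x\|_2^2+\|R^{1/2}u\|_2^2\bigr)$.

Every sufficiently large $\kappa$ has these properties. For (c), this follows from a stabilizing output injection, and $Q\succeq\kappa^{-1}I$ is sufficient.

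**Objective 1.** Given $\varepsilon\in(0,1]$, find $K\in\mathcal P^+$ with $f_K\le\hat f+\varepsilon$, where
$$\hat f=\inf\{f_K\mid K\in\mathcal K\cap\mathcal P\}. \tag{6}$$

Such a gain is $\varepsilon$-optimal for both the strict and the nonstrict problem. Let
$$\mathcal N=\{K\in\mathcal K\mid\sigma(K)\ge0,\ f_K\le\hat f+1/\kappa\}.$$
The second assumption is used only where it is stated.

**Assumption 2.** For each $K\in\mathcal N$, there is a real $\varphi_0$ with $\Theta_K(\varphi_0)\succeq\kappa^{-2}I$.

**Lemma 2.** Assumption 2 holds if $D+D^\top\succ0$ or $p=1$.

*Proof:* In the first case, $\Theta_K(\pi)=D+D^\top\succeq\kappa^{-1}I$ by (b). If $D=0$ and $p=1$, then (b) forces $B_d=Z_0C^\top$. Fourier inversion gives
$$\frac12\max_\varphi\Theta_K\ge\frac1{2\pi}\int_{\mathbb R}\frac{\Theta_K}{1+\omega^2}\,\mathrm d\omega=CB_d=CZ_0C^\top\ge\kappa^{-2}.\qquad∎$$

**Remark 1.** In the remaining case, Assumption 2 holds for large $\kappa$ if $\det\Theta_K\not\equiv0$ for all $K\in\mathcal K$ with $\sigma(K)\ge0$ and $f_K\le\hat f$. This follows from the compactness of the sublevel sets of $f_K$.

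### 3.1 Quantitative Properties of the Passivity Region

The cost typically grows with $n$, but the excess cost (4) of $K_0$ does not. This gives uniform bounds on
$$\mathcal S=\{K\in\mathcal K\mid f_K\le f_{K_0}+1\}\supseteq\mathcal N.$$

**Lemma 3.** There is $b=(m\kappa)^{O(1)}$, $b\ge12\kappa$, such that $\|K-K_0\|_F\le b$ and $\|\Phi_K\|_\infty\le b$ for all $K\in\mathcal S$. In particular, $\mathcal S$ is compact.

*Proof:* With $P_0=Z_0^{-1}$, property (b) gives
$$A_0Z_0+Z_0A_0^\top\preceq-\kappa^{-1}I,\qquad A_0^\top P_0+P_0A_0\preceq-\kappa^{-3}I. \tag{7}$$
Hence $Y_{K_0}$, $X_{K_0}$, $X_{K^*}$, and $K^*$ have spectral norm at most $c$. Since $K_0-K^*$ has $m$ rows, (4) gives $f_{K_0}-f_{K^*}\le c$.

Let $K\in\mathcal S$. The matrix $X_K-X_{K^*}\succeq0$ has trace at most $c$, so $\|X_K\|\le c$. By (4) and the lower bound on $Y_K$, we have $\|K-K^*\|_F^2\le c(1+\|K-K^*\|_F)$. This bounds $\|K-K_0\|_F$.

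By (c), the solution of $A_K^\top\Sigma+\Sigma A_K=-I$ satisfies $\Sigma\preceq\kappa(I+X_K)$. On the imaginary axis, $\Phi_K^*\Phi_K=\Sigma\Phi_K+\Phi_K^*\Sigma$. Thus $\|\Phi_K\|_\infty\le2\|\Sigma\|\le c$. ∎

All flows below stay in the larger set
$$\mathcal R=\{K\in\mathcal K\mid\|K-K_0\|_F\le5b,\ \|\Phi_K\|_\infty\le b^{10}\}.$$

**Lemma 4.** There is $a=1/c$ such that, for each $\bar K\in\mathcal R$, the functions $f_K-f_{K^*}$ and $\Theta_K(\varphi)$ extend holomorphically to the complex domain $\|K-\bar K\|_F<a$, $|\operatorname{Im}\varphi|<a$. They are bounded there by $c$, and the real gains in this domain are stabilizing.

*Proof:* By the maximum principle, $\|\Phi_{\bar K}(s)\|\le b^{10}$ for $\operatorname{Re}s\ge0$. For $\|K-\bar K\|_F\le1/c$, Neumann series therefore give
$$\|\Phi_K(s)\|\le\frac{c}{1+|s|}\qquad\text{if }\operatorname{Re}s\ge-1/c\ \text{ or }\ |s|\ge c. \tag{8}$$
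For $s=j\tan(\varphi/2)$, we have $|\operatorname{Re}s|=\frac12(1+|s|^2)\tanh|\operatorname{Im}\varphi|$. So (8) applies to $\pm s$ if $a$ is small enough. The claims now follow from (2) and the integral in (4). ∎

By Cauchy's estimates, the derivatives up to order three, viewed as multilinear forms, are bounded by $c$ on the domain with radius $a/2$. We use this without further mention.

The next lemma bounds the number of frequencies at which the constraint can be active. It also bounds the available storage on the boundary of the passivity region, independently of $n$.

**Lemma 5.** Let Assumption 2 hold. There are $k\le p\exp c$ and $1\le\beta\le\exp(p\exp c)$ such that the following holds for all $K\in\mathcal N$.

(i) For $0\le\tau\le\kappa^{-2}/2$, the function $\det(\Theta_K-\tau I)$ has at most $k$ real zeros per period.

(ii) $M_K(P)\preceq0$ for some $0\preceq P\preceq\beta I$.

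*Proof:* Let $\Gamma=c\ge1$ bound $\|\Theta_K-\tau I\|$ on the strip $|\operatorname{Im}\varphi|<a$, and put $g=\Gamma^{-p}\det(\Theta_K-\tau I)$. The map $z=\tanh(\pi(\varphi-\varphi_0)/(4a))$ sends the strip onto the unit disc. It sends $[\varphi_0-\pi,\varphi_0+\pi]$ onto $[-\rho,\rho]$, where $1-\rho\ge\exp(-c)$. As a function of $z$, $g$ satisfies $|g|\le1$ and $|g(0)|\ge(2\kappa^2\Gamma)^{-p}$. By Jensen's formula, it has at most $p\exp c$ zeros in $|z|\le(1+\rho)/2$. This proves (i).

Now let $\tau=0$. On the real axis, $0\le g\le1$ and $\Theta_K\succeq gI$. Divide $g$ by the Blaschke factors of the zeros $z_i$ just counted. The quotient $g_1$ satisfies $|g_1|\le1$ and $|g_1(0)|\ge|g(0)|$, and it has no zero in $|z|\le(1+\rho)/2$. Harnack's inequality gives $-\log|g_1|\le p\exp c$ on $[-\rho,\rho]$. Each Blaschke factor has modulus at least $|z-z_i|/2$, so its negative logarithm has integral $O(1)$ over $[-\rho,\rho]$. Since $\mathrm d\varphi/\mathrm dz\le\exp c$ there,
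$$\int_{\mathbb R}\frac{-2\log g}{1+\omega^2}\,\mathrm d\omega=\int_{-\pi}^{\pi}-\log g\,\mathrm d\varphi\le p\exp c. \tag{9}$$

Consider the rectangle $1/(2b)\le\operatorname{Re}s\le\|A_K\|+1$, $|\operatorname{Im}s|\le\|A_K\|+1$. By Lemma 3, it encloses the spectrum of $-A_K$, and $\|(sI+A_K^\top)^{-1}\|\le2b$ on its boundary. Therefore
$$|\psi(d)|=\Bigl|\frac1{2\pi j}\oint(sI+A_K^\top)^{-1}C^\top\tilde d(s)\,\mathrm ds\Bigr|\le c\max_s|\tilde w(s)|,$$
where $s$ ranges over the rectangle.

For such $s$, the Poisson kernel $\pi_s(\omega)$ of the right half-plane is at most $c/(1+\omega^2)$. We use Szegő's argument. Every function in the Hardy space $H^2$ satisfies $\log|\tilde w(s)|\le\int\pi_s\log|\tilde w(j\omega)|\,\mathrm d\omega$ (Garnett, 1981, Ch. II). For vectors, apply this to the component in the direction of $\tilde w(s)$. Jensen's inequality and (9) give
$$|\tilde w(s)|^2\le\Bigl(\int\pi_s\,g\,|\tilde w|^2\,\mathrm d\omega\Bigr)\exp\Bigl(-\int\pi_s\log g\,\mathrm d\omega\Bigr)\le c\,S(d)\exp(p\exp c).$$
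Lemma 1(ii) completes the proof. ∎

A bounded storage matrix yields a direction that raises a small margin at a uniform rate. It is the tangent to the lifted segment used by Gießler and Hohmann (2026, Lemma 2) to prove $\mathcal P\subseteq\operatorname{cl}(\mathcal P^+)$.

**Lemma 6.** Let $\beta\ge1$. There is $L=c\beta^2$ with the following property. If $K\in\mathcal S$ and $M_K(P)\preceq0$ for some $0\preceq P\preceq\beta I$, then there is $\Delta$ with $\|\Delta\|_F\le L$ such that, for $0\le t\le1/L$, the gain $K+t\Delta$ is stabilizing and
$$\sigma(K+t\Delta)\ge(1-Lt)\sigma(K)+t,\qquad f_{K+t\Delta}\le f_K+Lt. \tag{10}$$

*Proof:* Fix a finite $\omega=\tan(\varphi/2)$ and a unit vector $e\in\mathbb C^p$. Put
$$v=\sqrt{\varpi(j\omega)}\,e,\qquad x=\Phi_KB_dv,\qquad\lambda=\Phi_K^*C^\top v,\qquad\theta=e^*\Theta_K(\varphi)e\ge0.$$
By (8), $|\lambda|\le c$. Also $E[\lambda,-v]\ge1/c$. For $D=0$, this follows from $C^\top v=-(j\omega I+A_K^\top)\lambda$ and (a). Identity (3) and its transposed version give
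$$M_K(P)[x,v]=N_K[\lambda,-v]=-\theta.$$
The first block of the vector $M_K(P)(x,v)$ is $\chi=(j\omega I+A_K^\top)Px-C^\top v$, so $-Px=\lambda+\Phi_K^*\chi$. The Cauchy–Schwarz inequality for $-M_K(P)\succeq0$ gives
$$|\chi|^2\le\|A_K^\top P+PA_K\|\,\theta\le c\beta\theta.$$
Let $\Delta_0=(K_0-K)Z_0P$. The derivative of $e^*\Theta_Ke$ along $\Delta_0$ is
$$\begin{aligned}-2\operatorname{Re}\lambda^*B_u\Delta_0x&=(N_K-N_{K_0})[\lambda,-v]+2\operatorname{Re}\lambda^*B_u(K_0-K)Z_0\Phi_K^*\chi\\&\ge-\theta+\kappa^{-1}E[\lambda,-v]-c\sqrt{\beta\theta}\\&\ge1/c_1-c\beta\theta,\end{aligned}$$
where $c_1=(m\kappa)^{O(1)}$. Put $\Delta=2c_1\Delta_0$, so that $\|\Delta\|_F\le c\beta$. For $t\le1/L$, Lemma 4 and Taylor's theorem give
$$e^*\Theta_{K+t\Delta}e\ge\theta+t(2-c\beta\theta)-c\beta^2t^2\ge(1-Lt)\theta+t.$$
This extends to $\varphi=\pi$ by continuity. Stability and the cost bound also follow from Lemma 4. ∎

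## 4. Slicing Approach

The method has three steps. First, we cut the gain space into slices on which the Lagrangian is strongly convex. Second, we show that the optimal gains belong to an analytic family with boundedly many parameters, each member of which is the limit of a gradient flow. Third, we interpolate this family and optimize over its parameters.

Under Assumption 2, $\beta$ is taken from Lemma 5. In Theorem 11 it is given. In both cases, $L$ is taken from Lemma 6.

### 4.1 Convex Slices

Let $\delta=1/(cL)$ and $\ell=\lceil4\kappa^8\log(1/\delta)\rceil$. Let $\Pi$ be the orthogonal projector onto the span of the columns of
$$(I-A_0)^{-1}B_u,\ \dots,\ (I-A_0)^{-\ell}B_u.$$
Such rational Krylov spaces are standard in low-rank solvers for Lyapunov equations (Li and White, 2002). Put $\Xi(K)=K_0+(K-K_0)\Pi$. The image $\mathcal X$ of this map is an affine space of dimension
$$r\le m^2\ell=O\bigl(m^2\kappa^8\log(m\kappa\beta)\bigr). \tag{11}$$
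Call $\Xi\in\mathcal X\cap\mathcal K$ *admissible* if $\|\Xi-K_0\|_F\le2b$ and $\|\Phi_\Xi\|_\infty<b^4$. Its slice is the ball
$$\mathcal C_\Xi=\{\Xi+T\mid T\Pi=0,\ \|T\|_F\le3b\}.$$
For finitely many $\varphi_i\in\mathbb R$ and $v_i\in\mathbb C^p$, define the Lagrangian
$$\mathcal L(K)=f_K-\sum_iv_i^*\Theta_K(\varphi_i)v_i. \tag{12}$$

**Lemma 7.** There is $\mu=1/c$ such that the following holds.

(i) If $K\in\mathcal S$, then $\Xi(K)$ is admissible, $\|\Phi_{\Xi(K)}\|_\infty\le b^4/4$, and $\|K-\Xi(K)\|_F\le b$.

(ii) If $\Xi$ is admissible, then $\mathcal C_\Xi\subset\mathcal R$. If also $\sum_i|v_i|^2\le4L$, then $\mathcal L$ is $\mu$-strongly convex on $\mathcal C_\Xi$.

*Proof:* Let $W=(I+A_0)(I-A_0)^{-1}$. For $x=(I-A_0)v$, (7) and $\|I-A_0\|\le2\kappa^2$ give
$$(Wx)^\top P_0Wx-x^\top P_0x\le-2\kappa^{-3}|v|^2\le-\tfrac12\kappa^{-8}x^\top P_0x.$$
Hence $\|W^\ell\|\le\kappa\delta$. With $z=(1-s)/(1+s)$,
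$$\Phi_{K_0}(s)=\frac2{1+s}\sum_{i<\ell}z^iW^i(I-A_0)^{-1}+z^\ell W^\ell\Phi_{K_0}(s).$$
After multiplication by $B_u$, the sum lies in the range of $\Pi$. Moreover,
$$\Phi_KB_u=\Phi_{K_0}B_u\bigl(I-(K-K_0)\Phi_KB_u\bigr).$$
Consequently,
$$\|T\Phi_KB_u\|_\infty\le c\delta\|T\|_F\qquad\text{for }K\in\mathcal R,\ T\Pi=0. \tag{13}$$
For $\|T\|_F\le3b$, the right side is at most $1/2$. Then no eigenvalue crosses the imaginary axis between $K$ and $K+T$, and
$$\Phi_{K+T}=\Phi_K-\Phi_KB_u(I+T\Phi_KB_u)^{-1}T\Phi_K.$$
Starting from $K\in\mathcal S$, this gives $\|\Phi_{\Xi(K)}\|_\infty\le b+2\kappa b^3\le b^4/4$. The other bounds in (i) hold because $\Pi$ is an orthogonal projector. Starting from an admissible $\Xi$, it gives the bound $b^4+6\kappa b^9\le b^{10}$ on $\mathcal C_\Xi$. Thus $\mathcal C_\Xi\subset\mathcal R$.

Let primes denote derivatives at $K\in\mathcal R$ along a direction $T$ with $T\Pi=0$. Put $H=I-(K-K^*)\Phi_KB_u$. Both $H$ and $H^{-1}=I+(K-K^*)\Phi_{K^*}B_u$ are bounded by $c$, since $K^*\in\mathcal S$. Differentiation gives
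$$U_K'=R^{1/2}HT\Phi_K,\qquad U_K''=-2R^{1/2}H(T\Phi_KB_u)T\Phi_K,$$
$$G_K''=2C\Phi_KB_u(T\Phi_KB_u)T\Phi_KB_d.$$
Both second derivatives contain the small factor (13). By (4) and (8),
$$f_K''\ge c^{-1}\operatorname{tr}(TY_KT^\top)-c\delta\|T\|_F^2\ge(2\mu-c\delta)\|T\|_F^2,\qquad\|\Theta_K''\|\le c\delta\|T\|_F^2.$$
The constants in these estimates do not depend on $\delta$. Therefore $\mathcal L''\ge(2\mu-cL\delta)\|T\|_F^2\ge\mu\|T\|_F^2$ by the choice of $\delta$. ∎

### 4.2 Parametrizing the Optimal Gains

We use the Fritz John argument of semi-infinite programming (Hettich and Kortanek, 1993). Lemma 6 adds a bound on the multipliers.

**Lemma 8.** Let $K$ be as in Lemma 6, and let $0\le\tau\le1/(2L)$. Suppose that $\sigma(K)\ge\tau$, and that $f_K\le f_{K'}$ for all $K'\in\mathcal K$ with $\sigma(K')>\tau$. Then there are finitely many $\varphi_i\in(-\pi,\pi]$ and $v_i\in\mathbb C^p\setminus\{0\}$ with
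$$\nabla\mathcal L(K)=0,\qquad\Theta_K(\varphi_i)v_i=\tau v_i,\qquad\sum_i|v_i|^2\le2L.$$
Each frequency occurs at most $p$ times.

*Proof:* Call $(\varphi,e)$ active if $|e|=1$ and $\Theta_K(\varphi)e=\tau e$. The gradient $\nabla f_K$ and the gradients $-\nabla(e^*\Theta_K(\varphi)e)$ of the active pairs form a compact set. Its convex hull contains zero, since a separating direction would lower the cost and give a margin above $\tau$. By Carathéodory's theorem,
$$\alpha_0\nabla f_K=\sum_{i\ge1}\alpha_i\nabla(e_i^*\Theta_K(\varphi_i)e_i)$$
for finitely many $\alpha_i\ge0$ with sum one.

By (10), each active term has derivative at least $1-L\tau\ge1/2$ along $\Delta$, while $f_K$ has derivative at most $L$. Hence $\sum_{i\ge1}\alpha_i\le2L\alpha_0$, and $\alpha_0>0$. Put $v_i=\sqrt{\alpha_i/\alpha_0}\,e_i$. Diagonalizing the sum of the matrices $v_iv_i^*$ at each frequency leaves at most $p$ nonzero terms there. ∎

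Now let Assumption 2 hold, and use exactly $pk$ terms in (12), allowing zero vectors. Collect the data in
$$\zeta=(\Xi,\varphi_1,v_1,\dots,\varphi_{pk},v_{pk})\in\mathbb R^q,\qquad q=r+pk(1+2p)\le\gamma.$$
The real and imaginary parts of $v_i$ are separate coordinates. The matrix $\Xi-K_0$ is expanded in an orthogonal basis with lengths in $[1/2,1]$.

Call $\zeta$ admissible if $\Xi$ is admissible and $\sum_i|v_i|^2\le4L$. For such $\zeta$, consider the projected gradient flow
$$\dot K\in-\partial(\mathcal L+\iota_{\mathcal C_\Xi})(K),\qquad K(0)=\Xi. \tag{14}$$
By Lemma 7, all its gains are stabilizing. It converges to the unique minimizer $K_\zeta$ of $\mathcal L$ on $\mathcal C_\Xi$, and
$$\|K(t)-K_\zeta\|_F\le3b\exp(-\mu t). \tag{15}$$

**Lemma 9.** There is $\varrho=1/\gamma\le a/2$ with the following property. Let $\bar\zeta$ be admissible with $\|K_{\bar\zeta}-\bar\Xi\|_F\le2b$. Then there is a holomorphic map on the complex polydisc of radius $\varrho$ about $\bar\zeta$ that stays within $a/2$ of $K_{\bar\zeta}$ and equals $K_\zeta$ at all real admissible $\zeta$.

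*Proof:* Put $\bar T=K_{\bar\zeta}-\bar\Xi$, and let $\Psi(T,\zeta)=\nabla\mathcal L(\Xi+T)(I-\Pi)$ for $T\Pi=0$. By Lemma 4, $\Psi$ is holomorphic within distance $1/\gamma$ of $(\bar T,\bar\zeta)$, and its first two derivatives are bounded by $\gamma$. Since $K_{\bar\zeta}$ lies in the relative interior of the slice, $\Psi(\bar T,\bar\zeta)=0$. The derivative $\mathcal J=\partial_T\Psi(\bar T,\bar\zeta)$ is real and symmetric, and $\|\mathcal J^{-1}\|\le1/\mu$ by Lemma 7.

Hence there is $\varrho_1=1/\gamma\le a/4$ such that $T\mapsto T-\mathcal J^{-1}\Psi(T,\zeta)$ has Lipschitz constant at most $1/2$ when $T$ and $\zeta$ lie within $\varrho_1$ of $\bar T$ and $\bar\zeta$. Choose $\varrho=\varrho_1/\gamma$ so that this map moves $\bar T$ by at most $\varrho_1/2$ for all $\zeta$ in the polydisc. It then contracts the ball of radius $\varrho_1$ into itself.

The fixed point is a uniform limit of holomorphic iterates. For real admissible $\zeta$, it gives a real stationary point in the relative interior of the slice, which is $K_\zeta$ by convexity. ∎

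### 4.3 Global Optimization

**Theorem 10.** Let Assumption 1 hold. If $D=0$ and $p\ge2$, let Assumption 2 hold as well. There is a computable number $\gamma=\gamma(m,p,\kappa)$, independent of $n$, such that the following holds.

(i) Every minimizer of (6) is the limit of the flow (14) for some admissible $\zeta\in\mathbb R^q$, where $q\le\gamma$.

(ii) For each $\varepsilon\in(0,1]$, a gain $K\in\mathcal P^+$ with $f_K\le\hat f+\varepsilon$ is obtained from at most $\gamma\log^\gamma(4/\varepsilon)$ flows (14), each of duration at most $\gamma\log(4/\varepsilon)$, and one algebraic problem whose size is bounded independently of $n$.

(iii) If the system, the weights, and $K_0$ are rational with total bit size $\mathsf n$, and $\kappa$ is given, then a rational gain with these properties can be computed in
$$\gamma\log^\gamma(4/\varepsilon)\cdot\mathsf n^{O(1)}$$
bit operations. The exponent of $\mathsf n$ is absolute.

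*Proof:* Assumption 2 holds in all cases by Lemma 2.

*Optimal gains.* Suppose that $K\in\mathcal N$ satisfies the hypotheses of Lemma 8 with some $\tau\le\kappa^{-2}/2$. The required storage matrix exists by Lemma 5(ii). By Lemma 5(i), at most $pk$ multiplier terms occur. Together with $\Xi(K)$, they form an admissible $\zeta$. The gain $K$ is stationary for $\mathcal L$, so Lemma 7 gives
$$K=K_\zeta,\qquad\|\Phi_\Xi\|_\infty\le b^4/4,\qquad\|K_\zeta-\Xi\|_F\le b. \tag{16}$$
This $\zeta$ lies in the bounded set
$$\mathcal Z=\Bigl\{\zeta\ \Big|\ \|\Xi-K_0\|_F\le b,\ |\varphi_i|\le4,\ \sum_i|v_i|^2\le2L\Bigr\}.$$
By Lemma 1, this argument applies to every minimizer of (6) with $\tau=0$. This proves (i).

Now put $\tau=\varepsilon/(2\kappa^2L)$. By compactness, $f_K$ has a minimizer on $\{\sigma\ge0\}$. Its cost is at most $\hat f$, so it belongs to $\mathcal N$. Lemmas 5 and 6 with $t=\tau$ give a gain with margin at least $\tau$ and cost at most $\hat f+L\tau$. Hence $f_K$ has a minimizer on $\{\sigma\ge\tau\}$, and this minimizer lies in $\mathcal N$. We obtain $\zeta_\tau\in\mathcal Z$ that satisfies (16) and
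$$\sigma(K_{\zeta_\tau})\ge\tau,\qquad f_{K_{\zeta_\tau}}\le\hat f+L\tau. \tag{17}$$

*Selection of cubes.* Cover $\mathcal Z$ by at most $\gamma$ cubes that meet it and have half-width $h=1/\gamma\le2^{-q-2}\varrho$. Discard a cube unless its center satisfies $\Xi\in\mathcal K$ and $\|\Phi_\Xi\|_\infty<b^4/2$. For small enough $h$, all points of the remaining cubes are admissible.

At each remaining center, run (14) until the bound (15) is at most $b/4$. Keep the cube if the endpoint is within $3b/2$ of $\Xi$. Lemma 9 then applies at the center of every kept cube. A cube containing $\zeta_\tau$ is kept, by (16) and Lemma 9 applied at $\zeta_\tau$.

*Interpolation.* Cover $[-4,4]$ by intervals of half-width $h$. Consider the functions $f_{K_\zeta}-f_{K_0}$ and $\Theta_{K_\zeta}(\varphi)$ on the product of a kept cube and such an interval. By Lemmas 4 and 9, they are holomorphic and bounded by $c$ on the concentric polydisc of radius $\varrho$. Their Taylor polynomials of total degree less than $\nu$ therefore have error at most $2c\,2^{-(q+2)\nu}$ on the product.

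Tensor interpolation at $\nu$ equispaced nodes per axis reproduces these polynomials. It has operator norm at most $2^{(q+1)\nu}$, because the $i$th Lagrange polynomial in one variable is bounded by $\binom{\nu-1}{i}$. The interpolation error is thus at most $4c\,2^{-\nu}$.

Choose $\nu=\lceil\log_2(24c/\tau)\rceil$, and compute the node values to accuracy $2^{-(q+1)\nu}\tau/6$. By (15), this takes at most $\gamma\nu^q$ flows of duration $\gamma\log(4/\varepsilon)$. On each kept cube, we obtain a polynomial $f^\circ(\zeta)$ and a Hermitian piecewise polynomial $\Theta^\circ(\zeta,\varphi)$, both with error at most $\tau/3$.

*The algebraic problem.* Over all kept cubes, consider
$$\min_\zeta f^\circ(\zeta)\quad\text{s.t.}\quad\Theta^\circ(\zeta,\varphi)\succeq\tfrac23\tau I\ \text{ for all }\varphi\in[-4,4]. \tag{18}$$
The point $\zeta_\tau$ is feasible by (17). Hence every feasible $\zeta$ whose value is within $\tau/3$ of the optimum satisfies
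$$\sigma(K_\zeta)\ge\tau/3,\qquad f_{K_\zeta}\le\hat f+(L+1)\tau\le\hat f+\varepsilon/4.$$
The existence of a feasible point in a given box, with value below a given level, is a first-order sentence over the reals in $q+1+2p$ variables. For a fixed number of variables, such sentences are decidable in time polynomial in the number, degrees, and coefficient lengths of their polynomials (Basu et al., 2006, Ch. 11). Here these quantities are at most $\gamma\log^\gamma(4/\varepsilon)$.

Bisection on the level and then on the coordinates gives a rational point in a kept cube within $\tau/\gamma$ of such a $\zeta$. Run (14) once more at this point, to accuracy $\tau/\gamma$. By the Lipschitz bounds from Lemmas 4 and 9, the result has margin at least $\tau/6$ and cost at most $\hat f+\varepsilon$. It lies in $\mathcal P^+$ by Lemma 1. This proves (ii).

*Bit complexity.* We may take $\varepsilon$ to be a power of two and all constants to be rational. Gram–Schmidt orthogonalization with rational rescaling gives $\Pi$ and the basis of $\mathcal X$ in polynomial time. The tests at the centers are a Routh–Hurwitz test and a Sturm test for real zeros of
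$$\det\bigl((j\omega I-A_\Xi)^*(j\omega I-A_\Xi)-4b^{-8}I\bigr).$$
On a slice, the Hessian of $\mathcal L$ lies between $\mu I$ and $cLI$. So (14) can be replaced by projected gradient steps of length $1/(cL)$, which contract by the factor $1-1/\gamma$. Each flow becomes $\gamma\log(4/\varepsilon)$ steps, and errors in the steps are amplified by at most $\gamma$.

It therefore suffices to round each iterate to $\gamma\log(4/\varepsilon)+O(\log n)$ bits before returning it to the slice. By Lemma 4, each frequency may be moved within this accuracy to one with finite rational $\tan(\varphi/2)$. A step or a node evaluation then needs at most $\gamma$ rational Lyapunov equations and resolvents, and an approximate projection onto a ball. Their cost is polynomial in $\mathsf n$ and in the number of bits, with an absolute exponent. This proves (iii). ∎

Without Assumption 2, we do not bound the number of active frequencies. We can still search over the slices, using an exact penalty in place of the multipliers.

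**Theorem 11.** Let Assumption 1 hold. Suppose that (6) has a minimizer $\hat K$ with a storage matrix $P\preceq\beta I$, where $\beta\ge1$ is given. Let $r$ be as in (11). For each $\varepsilon\in(0,1]$, Objective 1 is solved by selecting one endpoint among $(m\kappa\beta/\varepsilon)^{O(r)}$ flows (5), each of duration $c\log(m\kappa\beta/\varepsilon)$. These bounds depend on neither $n$ nor $p$.

*Proof:* Put $\tau=\varepsilon/(cL^3)$, $h=\tau/c$, and
$$F(K)=f_K+4L\max\{0,\tau-\sigma(K)\}.$$
This function is a supremum of Lagrangians with one term, $|v_1|^2\in\{0,4L\}$, shifted by constants. By Lemmas 4 and 7, it is $cL$-Lipschitz and $\mu$-strongly convex on each admissible slice.

Take an $h$-net of $\{\Xi\in\mathcal X\mid\|\Xi-K_0\|_F\le b\}$ with at most $(3b/h)^r$ points. On each admissible slice of the net, run (5) until $F$ is within $L\tau$ of its minimum. The stated duration suffices. Select the endpoint of least cost among those with positive margin.

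By Lemma 6, $K'=\hat K+\tau\Delta$ has margin at least $\tau$ and cost at most $\hat f+L\tau$. In particular, $K'\in\mathcal S$. A net point $\Xi$ within $h$ of $\Xi(K')$ is admissible by Lemma 7(i). The gain $K''=K'+\Xi-\Xi(K')$ lies in $\mathcal C_\Xi$ and satisfies
$$F(K'')\le\hat f+2L\tau,\qquad\|K''-\hat K\|_F\le2L\tau.$$
The endpoint on this slice therefore has $F\le\hat f+3L\tau\le\hat f+\varepsilon$.

It remains to show that its margin is positive. Let $\mathcal L$ be given by Lemma 8 at $\hat K$ with margin level zero. Then $\mathcal L(\hat K)=\hat f$ and $\nabla\mathcal L(\hat K)=0$. Hence $\mathcal L(K'')\ge\hat f-cL^3\tau^2$ and $\|\nabla\mathcal L(K'')\|_F\le cL^2\tau$. Strong convexity gives
$$\mathcal L\ge\hat f-cL^4\tau^2\ge\hat f-L\tau/2\quad\text{on }\mathcal C_\Xi.$$
If $K\in\mathcal C_\Xi$ and $\sigma(K)\le0$, then $F(K)\ge\mathcal L(K)+4L\tau>\hat f+3L\tau$. So the endpoint has positive margin, and Lemma 1 completes the proof. ∎

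**Remark 2.** The constants are large, and Theorem 10 is a complexity result rather than a tuned numerical method. The intermediate gains are stabilizing, but only the returned gain is guaranteed to be passivating. The two earlier flows discussed in Section 1.1 preserve passivity at all times.

## 5. Examples

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $A=\eta J$, $B_u=R=I_2$, and $Q=(1-\eta^2)I_2$. We describe the gain by
$$-A_K=\frac12\begin{bmatrix}\xi_1+\xi_3&\xi_4+\xi_2\\\xi_4-\xi_2&\xi_1-\xi_3\end{bmatrix}.$$
The Lyapunov equation gives $-A_KY_K=(\xi_1I+\xi_2J)/(2\xi_1)$, and hence
$$f_K=\frac{\xi_1^2+\xi_2^2+4+4\eta\xi_2}{2\xi_1}+\frac2{\xi_1}\cdot\frac{\xi_3^2+\xi_4^2}{\xi_1^2+\xi_2^2-\xi_3^2-\xi_4^2}. \tag{19}$$
A *descent path* is a continuous path in $\mathcal K$ along which $f_K$ does not increase. The flows of Gießler et al. (2026) and of Gießler and Hohmann (2026) generate descent paths.

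### 5.1 Descent on a Polytope

**Proposition 12.** There are a system and a parallelepiped $\mathcal P_C\subset\mathcal P^+$ with a common storage function such that, from an open set of initial gains, every descent path in $\mathcal P_C$ has cost bounded away from $\min_{\mathcal P_C}f_K$.

*Proof:* Take $\eta=0$, $B_d=C=I_2$, $D=0$, and
$$\mathcal P_C:\qquad\tfrac34\le\xi_1\le1,\quad-\tfrac14\le\xi_2\le\tfrac12,\quad\tfrac12\le\xi_3\le\tfrac58,\quad0\le\xi_4\le\tfrac18.$$
Since $\xi_3^2+\xi_4^2<\xi_1^2$, the matrix $P=I$ certifies strict passivity on $\mathcal P_C$. On this set, (19) decreases in $\xi_1$ and increases in $\xi_3$ and $\xi_4$. For fixed $\xi_2$, its minimum is therefore
$$\phi(\xi_2)=\frac{5+\xi_2^2}2+\frac2{3+4\xi_2^2},$$
which decreases in $|\xi_2|$ on $[0,1/2]$. We have $\phi(0)=19/6$, $3.14<\phi(-1/4)<3.15$, and $\phi(1/2)=25/8$.

A descent path that starts with $\xi_2<0$ and $f_K<19/6$ cannot reach $\xi_2=0$. Its cost stays above $3.14$, whereas the minimum is $3.125$. ∎

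This example meets all hypotheses of Theorem 14 of Gießler et al. (2026), so that theorem fails as stated. Gradient dominance on $\mathcal K$ does not exclude further local minima on a convex subset.

### 5.2 Descent on the Passivity Region

**Proposition 13.** There are a system with $n=m=2$, $p=1$, $D>0$, and a gain in $\mathcal P^+$ from which every descent path in $\mathcal P$ has cost bounded away from $\hat f$.

*Proof:* Take $\eta=1/10$, $B_d=-C^\top=(1,0)^\top$, and $D=1/8$. Suppose that $\xi_2=0$ and $\sigma(K)\ge0$. Then $-A_K$ is symmetric and positive definite, and $G_K(0)\ge0$ forces one of its eigenvalues $\lambda_1,\lambda_2$ to be at least $8$. Thus
$$f_K=\tfrac12\sum_i(\lambda_i+\lambda_i^{-1})\ge\tfrac{81}{16}>5.06.$$
Consequently, $\xi_2>0$ on the compact set
$$\Omega=\{K\in\mathcal K\mid\sigma(K)\ge0,\ f_K\le5.06,\ \xi_2\ge0\},$$
and descent paths in $\mathcal P$ cannot leave $\Omega$.

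The gain with $-A_K=\begin{bmatrix}7.94&0.25\\-0.25&1\end{bmatrix}$ has $f_K<5.056$ by (19). It lies in $\Omega\cap\mathcal P^+$, because
$$8\,|\det(j\omega I-A_K)|^2\operatorname{Re}G_K(j\omega)=\omega^4+0.3986\,\omega^2+0.02000625.$$
Conjugating $A_K$ by $\operatorname{diag}(1,-1)$ preserves passivity and changes the signs of $\xi_2$ and $\xi_4$. It lowers the cost by $4\eta\xi_2/\xi_1$, which has a positive minimum on $\Omega$. ∎

### 5.3 Hardness over Polytopes

**Proposition 14.** Unless P = NP, no algorithm minimizes $f_K$ to accuracy $\varepsilon$ over a polytope in $\mathcal P^+$, given by rational inequalities, in time polynomial in the input size and $\log(1/\varepsilon)$. This holds even for $(m,p,\kappa)=(2,1,2)$.

*Proof:* Minimizing $z_1-z_2^2$ over a rational polytope in $\mathbb R^n$ is NP-hard (Pardalos and Vavasis, 1991; see also Matsui, 1996). The minimum is attained at a vertex. It is thus a rational number of polynomial length, and polynomially many correct bits determine it.

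Take $A=\operatorname{diag}(0_2,-I_{n-2})$, $B_u=[I_2\ \ 0]^\top$, $Q=I_n$, $R=I_2$, $B_d=C^\top=(1,0,\dots,0)^\top$, and $D=0$. The pair $K_0=[\operatorname{diag}(3/4,1/4)\ \ 0]$, $Z_0=I$ gives $\kappa=2$. For $t>0$, map $z$ to the gain whose leading block has coordinates
$$\xi_1=1,\qquad\xi_2=tz_2,\qquad\xi_3=\tfrac12+\tfrac7{64}t^2z_1,\qquad\xi_4=0,$$
and whose other entries are $K_{1i}=t^3z_i$ and $K_{2i}=0$ for $i\ge3$. This map is affine and injective. For small $t(1+|z|)$, the gain is strictly passivating with $P=I$. By (19) and Lemma 4,
$$f_K=f_{K_0}+\tfrac7{18}t^2(z_1-z_2^2)+O\bigl(t^3(1+|z|)^3\bigr),$$
with an absolute constant. Choosing $t$ and $\varepsilon=t^3$ with polynomially many bits gives the required approximation of the quadratic program. ∎

## 6. Conclusion and Outlook

For bounded $(m,p,\kappa)$ and under Assumptions 1 and 2, the LQR cost can be minimized over the whole passivity region in time polynomial in the size of the data and in the number of correct digits. The second assumption is automatic for scalar ports and for $D+D^\top\succ0$. The proof rests on three bounds that do not depend on the state dimension: the codimension of the convex slices, the norm of the available storage, and the number of active frequencies. The same guarantee over general polytopes would imply P = NP.

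It remains open whether the logarithmic dependence on the accuracy survives without Assumption 2. Nonzero feedthrough matrices with singular $D+D^\top$ are not covered. Smaller constants would be needed for a practical implementation.

## References

Apkarian, P., Noll, D., and Rondepierre, A. (2008). Mixed $H_2/H_\infty$ control via nonsmooth optimization. *SIAM J. Control Optim.*, 47(3).

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Beran, E., Vandenberghe, L., and Boyd, S. (1997). A global BMI algorithm based on the generalized Benders decomposition. *Proc. European Control Conference*.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Bu, J., Mesbahi, A., and Mesbahi, M. (2020). Policy gradient-based algorithms for continuous-time linear quadratic control. arXiv:2006.09178.

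Ding, Y., Feng, H., and Lavaei, J. (2019). Aggressive local search for constrained optimal control problems with many local minima. arXiv:1903.08634.

Garnett, J.B. (1981). *Bounded Analytic Functions*. Academic Press.

Gießler, A. and Hohmann, S. (2026). A lifted Hessian–Riemannian gradient flow for LQR synthesis under passivity constraints. arXiv:2611.20757.

Gießler, A., Jané-Soneira, P., and Hohmann, S. (2026). Towards optimal passive feedback control of LTI systems under LQR performance. arXiv:2604.14854.

Hettich, R. and Kortanek, K.O. (1993). Semi-infinite programming: Theory, methods, and applications. *SIAM Review*, 35(3).

Li, J.-R. and White, J. (2002). Low rank solution of Lyapunov equations. *SIAM J. Matrix Anal. Appl.*, 24(1).

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 9.

Pai, C.-F., Watanabe, Y., Tang, Y., and Zheng, Y. (2026). Policy optimization of mixed $H_2/H_\infty$ control: Benign nonconvexity and global optimality. arXiv:2603.04843.

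Pardalos, P.M. and Vavasis, S.A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1.

Scherer, C., Gahinet, P., and Chilali, M. (1997). Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Autom. Control*, 42(7).

Scruggs, J.T. (2025). Optimal $H_2$ control with passivity-constrained feedback: Convex approach. arXiv:2505.10811.

Tuan, H.D. and Apkarian, P. (2000). Low nonconvexity-rank bilinear matrix inequalities: Algorithms and applications in robust controller and structure designs. *IEEE Trans. Autom. Control*, 45(11).

Vavasis, S.A. (1992). Approximation algorithms for indefinite quadratic programming. *Math. Programming*, 57.

Willems, J.C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Autom. Control*, 16(6).
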